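\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\Sset}{\mathcal S}
\newcommand{\Aset}{\mathcal A}
\newcommand{\Uset}{\mathcal U}
\newcommand{\Reg}{\mathcal L}

\title{\bfseries A Short Hardness Proof for Near-Optimal\\ Set-Valued Policies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract.}
A set-valued policy lets a decision maker choose among several actions at each state. It is safe if every such choice stays close to the optimum under every plausible model. Song and Marrero (2026) prove that finding a violation of safety is NP-hard for interval Markov decision processes, and that finding a safe policy of largest weight is NP-hard for a known model. We prove their theorem in full by two short reductions from independent set. Earlier reductions for verification make one policy optimal in all models, and then enforce agreement between copies of each variable. We let the optimal policy depend on the model. One uncertain probability per vertex then suffices, and the worst-case loss is the independence number times an explicit scale factor. The second reduction uses unit weights, which settles the unweighted case that Song and Marrero leave open.

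\section{Introduction}

A decision support system based on a Markov decision process (MDP) can offer a menu of actions and leave the final choice to its user. Such menus are useful only if the choices they allow lose little, even when the model is not known exactly. This raises two computational problems: checking given menus, and finding the largest menus that pass the check.

\citet{song} show in their Theorem~2 that both problems are hard. This is the complexity result announced in their abstract and the reason they turn to sufficient certificates, and we take it as their main theorem. We give it a simpler proof. Apart from backward induction, the only fact used is that independent set is NP-hard.

\subsection{Contributions}

\begin{enumerate}[leftmargin=1.7em]
\item We prove hardness of verification with an MDP that has one nonzero reward and whose fixed transition probabilities are multiples of $1/N$, for a graph with $N$ vertices. Its analysis rests on the observation that $x_i>x_j$ and $x_j>x_i$ cannot both hold. It needs no copies of variables, penalty terms, rounding to binary points, or encoding of polynomials.

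\item We prove hardness of optimization from the same graph problem, with all weights equal to one.

\item We record two consequences, neither of which is needed for the theorem. The worst-case loss is hard to approximate, and both problems stay hard when all states share one loss limit. The latter also answers a question of \citet{fard}.
\end{enumerate}

\subsection{Organization of the Paper}

Section~\ref{sec:related} describes the earlier proofs and what we borrow. Section~\ref{sec:setting} gives the definitions. Section~\ref{sec:analysis} states and explains the results, and Section~\ref{sec:discussion} concludes. The electronic companion contains the complete proofs.

\section{Related Literature}
\label{sec:related}

We compare our argument with earlier reductions for regret and for set-valued policies, and then identify the standard ideas in it.

\subsection{Hardness of Model-Relative Regret}

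\citet{song} reduce from Max-Cut. They assign two variables to each vertex, force them to agree through a penalty in a bilinear polynomial, and show that the polynomial has a binary maximizer. They then realize it as a difference of two action values, which takes two rounds of rescaling coefficients and splitting them by sign. The same action is optimal in every model.

\citet[Theorem~2]{engelen} give the closest earlier result: bounding the regret of a given policy is coNP-hard under rectangular uncertainty. They first treat the comparison of two fixed policies, removing a restriction from an argument of \citet{petrik}. Their reduction from satisfiability keeps two uncertain bits per occurrence of a literal, with one policy checking clauses and the other checking that the copies agree. A separate transformation then makes the reference policy optimal in every model. They also prove algebraic lower bounds, which we do not address.

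Both proofs thus remove the maximum from the optimal value, and must recover nonlinearity from products of uncertain probabilities. Our proof uses the maximum itself.

\subsection{Set-Valued Policies and Permissive Control}

\citet[Section~4.3]{fard} seek a largest near-optimal set-valued policy in a known MDP, under a multiplicative tolerance. They conjecture NP-completeness and leave the reduction open. \citet{drager} prove hardness of weighted permissive synthesis from knapsack, and \citet{song} also use knapsack for their weighted objective. The latter proof is already short. Ours is of similar length, but needs no item costs, capacity, or weights.

\subsection{Borrowed Ideas}

An uncertain row with two successors and a state that branches uniformly appear in both \citet{engelen} and \citet{song}. States with one good and one bad action come from the knapsack reduction of \citet{song}. Writing the independence number as a maximum over a cube is a classical technique \citep[see][]{abello}, and \citet{jordan} encode independent sets by positive parts to prove hardness for neural networks. We claim no novelty for the elementary identity \eqref{eq:alpha} below, or for the textbook description of independent sets by one constraint per edge. Our contribution is to observe that the loss of a policy expresses them directly.

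\section{Problem Setting}
\label{sec:setting}

We use the definitions of \citet{song}. All input numbers are rational and written in binary.

\subsection{Decision Model and Uncertainty}

There is a set $\Sset$ of $n$ states, a finite nonempty action set $\Aset(s)$ at each state, and a discount factor $\gamma$. A model $M$ gives each state-action pair a reward and a probability distribution on $\Sset$, called its row. An \emph{interval MDP} specifies a closed interval for each reward and each transition probability. Its uncertainty set $\Uset$ consists of all models that respect these intervals. A quantity is \emph{known} if its interval is a point.

A policy $\pi$ picks an action $\pi(s)\in\Aset(s)$ at each state. Its value $V_M^\pi(s)$ is the expectation of $\sum_{t\ge0}\gamma^t r_t$ from state $s$ in model $M$, where $r_t$ is the reward at step $t$. The optimal value is $V_M^\star(s)=\max_\pi V_M^\pi(s)$.

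\subsection{Set-Valued Policies, Loss, and Flexibility}

A \emph{set-valued policy} $\Pi$ gives each state a nonempty \emph{menu} $\Pi(s)\subseteq\Aset(s)$. Let $W_M^\Pi(s)$ be the least value $V_M^\pi(s)$ among policies that pick from the menus. The \emph{loss} at $s$ is
\[
 \Reg_s(\Pi)=\max_{M\in\Uset}\{V_M^\star(s)-W_M^\Pi(s)\}.
\]
Given limits $\Delta(s)\ge0$, we call $\Pi$ \emph{safe} if $\Reg_s(\Pi)\le\Delta(s)$ for all $s$. Otherwise $\Pi$ has a \emph{violating model}. Given weights $\kappa_{sa}>0$, the \emph{weight} of $\Pi$ is $\sum_s\sum_{a\in\Pi(s)}\kappa_{sa}$. With unit weights, we call this its \emph{size}.

In our constructions, the only cycle is the loop at an absorbing state $z$. Hence $V_M^\star$ and $W_M^\Pi$ are given by backward induction, maximizing over $\Aset(s)$ and minimizing over $\Pi(s)$, respectively.

\section{Theoretical Analysis}
\label{sec:analysis}

Throughout, $G$ is a simple graph with vertices $1,\ldots,N$ and edge set $E$. We write $j\sim i$ for adjacency, $\alpha(G)$ for the largest size of an independent set, and $[y]_+=\max\{y,0\}$. Given $G$ and $k\in\{1,\ldots,N\}$, it is NP-hard to decide whether $\alpha(G)\ge k$ \citep{garey}.

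\subsection{Verification and Optimization}

The following is Theorem~2 of \citet{song}. Only the final clause on unit weights is an addition.

\begin{theorem}[Hardness of verification and optimization]
\label{thm:main}
Fix any rational $\gamma\in(0,1)$.
\begin{enumerate}[label=(\roman*)]
\item For interval MDPs with known rewards and singleton menus, the existence of a violating model is NP-hard to decide, and safety is coNP-hard to decide.
\item For a single known model, it is NP-hard to find a safe set-valued policy of maximum weight, even if every weight is one.
\end{enumerate}
\end{theorem}

For part (i), each vertex $i$ has an unknown success probability $x_i$. The process draws a vertex at random and offers two actions. The recommended action bets on the neighbors of that vertex, and the other bets on the vertex itself. The loss at vertex $i$ is proportional to $[x_i-\sum_{j\sim i}x_j]_+$. Two adjacent vertices cannot both incur a loss, so the worst model selects a largest independent set.

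For part (ii), each vertex has an optional bad action. Each edge is a state whose loss limit tolerates a bad action at one endpoint but not at both. Appendix~\ref{app:main} gives both proofs.

\subsection{Approximation and a Common Loss Limit}

The first reduction gives an exact formula for the loss, so it also limits the accuracy of any efficiently computable upper bound.

\begin{corollary}[Hardness of approximating the loss]
\label{cor:approx}
Fix a rational $\gamma\in(0,1)$ and $\eta\in(0,1)$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm, given an instance as in Theorem~\ref{thm:main}(i) and a state $s$, always returns a number $U$ with $\Reg_s(\Pi)\le U\le n^{1-\eta}\Reg_s(\Pi)$.
\end{corollary}

Like those of \citet{song}, our reductions use limits that depend on the state. A small change removes this dependence.

\begin{corollary}[A common loss limit]
\label{cor:common}
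Theorem~\ref{thm:main} holds when $\Delta(s)$ is the same at all states. For each fixed rational $\epsilon\in(0,1)$, part (ii) also holds when safety is replaced by the requirement $W_M^\Pi(s)\ge(1-\epsilon)V_M^\star(s)$ for all $s$.
\end{corollary}

The last requirement is that of \citet{fard}, so Corollary~\ref{cor:common} supplies the hardness they conjectured.

\section{Discussion and Conclusions}
\label{sec:discussion}

Verification is hard even when each state has at most two actions and every trajectory meets at most one uncertain row. It is enough that the benchmark can adapt to the model while sharing uncertain rows with the recommended policy. Optimization is hard without uncertainty or weights, because limits at different states constrain overlapping sets of later choices. These are lower bounds only, and they do not determine the exact complexity of verification for general interval MDPs.

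\begin{thebibliography}{9}

\bibitem[Abello et~al.(2001)]{abello}
Abello J, Butenko S, Pardalos PM, Resende MGC (2001) Finding independent sets in a graph using continuous multivariable polynomial formulations. \emph{Journal of Global Optimization} 21:111--137.

\bibitem[Dr\"ager et~al.(2015)]{drager}
Dr\"ager K, Forejt V, Kwiatkowska M, Parker D, Ujma M (2015) Permissive controller synthesis for probabilistic systems. \emph{Logical Methods in Computer Science} 11(2). arXiv:1504.04662.

\bibitem[Engelen et~al.(2026)]{engelen}
Engelen K, Junges S, P\'erez GA, Suilen M (2026) Adaptive policy portfolios for robust Markov decision processes. arXiv:2608.17929.

\bibitem[Fard and Pineau(2011)]{fard}
Fard MM, Pineau J (2011) Non-deterministic policies in Markovian decision processes. \emph{Journal of Artificial Intelligence Research} 40:1--24. arXiv:1401.3871.

\bibitem[Garey and Johnson(1979)]{garey}
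Garey MR, Johnson DS (1979) \emph{Computers and Intractability: A Guide to the Theory of NP-Completeness}. W.~H.~Freeman.

\bibitem[Jordan and Dimakis(2020)]{jordan}
Jordan M, Dimakis AG (2020) Exactly computing the local Lipschitz constant of ReLU networks. \emph{Advances in Neural Information Processing Systems} 33. arXiv:2003.01219.

\bibitem[Petrik et~al.(2016)]{petrik}
Petrik M, Chow Y, Ghavamzadeh M (2016) Safe policy improvement by minimizing robust baseline regret. arXiv:1607.03842.

\bibitem[Song and Marrero(2026)]{song}
Song ZH, Marrero W (2026) Flexible near-optimal policies under model uncertainty. arXiv:2611.38300.

\bibitem[Zuckerman(2007)]{zuckerman}
Zuckerman D (2007) Linear degree extractors and the inapproximability of Max Clique and Chromatic Number. \emph{Theory of Computing} 3:103--128.

\end{thebibliography}

\clearpage
\section*{Electronic Companion}
\appendix

\section{Proof of the Theorem}
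\label{app:main}

\noindent\textbf{Theorem~\ref{thm:main}} (restated).
\emph{Fix any rational $\gamma\in(0,1)$. (i) For interval MDPs with known rewards and singleton menus, violation is NP-hard and safety is coNP-hard. (ii) For a single known model, finding a safe set-valued policy of maximum weight is NP-hard, even with unit weights.}

\begin{proof}
Both parts reduce from the question of whether $\alpha(G)\ge k$.

\medskip\noindent\emph{Part (i), construction.}
The states are $s_0$, $h$, $z$, and two states $t_i,v_i$ for each vertex $i$. The reward is one at $h$ and zero elsewhere. Each $t_i$ has two actions $a,b$, and every other state has one action. The transitions are as follows, with all remaining probability going to $z$. In particular, $h$ and $z$ both move to $z$.
\begin{center}
\begin{tabular}{ll}
\toprule
From & To\\
\midrule
$s_0$ & $t_i$ with probability $1/N$, for each $i$\\
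$t_i$, action $a$ & $v_j$ with probability $1/N$, for each $j\sim i$\\
$t_i$, action $b$ & $v_i$ with probability $1/N$\\
$v_i$ & $h$ with probability $x_i$\\
\bottomrule
\end{tabular}
\end{center}
Only the rows at the states $v_i$ are uncertain. Each has the interval $[0,1]$ for $h$ and for $z$, and is zero elsewhere. The models therefore correspond to the points $x\in[0,1]^N$. Let $\Pi$ have the menu $\{a\}$ at every $t_i$ and the only available action at every other state.

\medskip\noindent\emph{Part (i), loss.}
In model $x$, state $v_i$ has value $\gamma x_i$. At $t_i$, action $a$ is thus worth $(\gamma^2/N)\sum_{j\sim i}x_j$, and action $b$ is worth $(\gamma^2/N)x_i$. The optimal policy takes the better of the two, while $\Pi$ takes $a$. Averaging over $i$ and discounting once more gives
\[
 V_x^\star(s_0)-W_x^\Pi(s_0)
 =\frac{\gamma^3}{N^2}\sum_{i=1}^N\Bigl[x_i-\sum_{j\sim i}x_j\Bigr]_+ .
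\]
If the $i$th summand is positive, then $x_i>x_j$ for every neighbor $j$. The vertices with positive summands therefore form an independent set. Each summand is at most one, so the sum is at most $\alpha(G)$. The indicator vector of a largest independent set attains this bound. Hence
\begin{equation}
 \max_{x\in[0,1]^N}\sum_{i=1}^N\Bigl[x_i-\sum_{j\sim i}x_j\Bigr]_+=\alpha(G),
 \label{eq:alpha}
\end{equation}
and $\Reg_{s_0}(\Pi)=\gamma^3\alpha(G)/N^2$.

Set $\Delta(s_0)=\gamma^3(k-1)/N^2$, and set $\Delta(s)=1$ elsewhere. Since $h$ is visited at most once, all values lie in $[0,1]$, and only the limit at $s_0$ can be exceeded. Thus a violating model exists if and only if $\alpha(G)\ge k$. The instance is built in polynomial time, so violation is NP-hard. Its complement, safety, is coNP-hard.

\medskip\noindent\emph{Part (ii).}
Take a state $v_i$ for each vertex, a state $e$ for each edge, and an absorbing state $z$ with one action of reward zero. Each $v_i$ has a good action of reward $0$ and a bad action of reward $-1$, both leading to $z$. Each edge state $e=\{i,j\}$ has one action, of reward zero, which moves to $v_i$ or $v_j$ with probability $1/2$ each. Set $\Delta=\gamma/2$ at edge states and $\Delta=1$ elsewhere.

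The optimal value is zero everywhere. For a set-valued policy $\Pi$, let $I$ be the set of vertices whose menus contain the bad action. The loss at $v_i$ is one if $i\in I$ and zero otherwise, so the loss at $e$ is $\gamma|e\cap I|/2$. Therefore $\Pi$ is safe if and only if $I$ is independent.

Each of the $n$ states has exactly one action of reward zero. The size of $\Pi$ is thus at most $n+|I|$, with equality when all these actions are included. The maximum size of a safe policy is consequently $n+\alpha(G)$. The instance is built in polynomial time, and counting the actions of an optimal solution decides whether $\alpha(G)\ge k$.
\end{proof}

\section{Proofs of the Corollaries}

\subsection{Approximation}

\begin{proof}[Proof of Corollary~\ref{cor:approx}]
For every $\eta'>0$, it is NP-hard to approximate the clique number of an $N$-vertex graph within a factor $N^{1-\eta'}$ \citep{zuckerman}. Taking complements gives the same statement for $\alpha(G)$.

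The instance in part (i) has $n=2N+3$ states and $\Reg_{s_0}(\Pi)=\gamma^3\alpha(G)/N^2$. For all sufficiently large $N$, an algorithm as in the corollary would give
\[
 \alpha(G)\le N^2U/\gamma^3\le(2N+3)^{1-\eta}\alpha(G)\le N^{1-\eta/2}\alpha(G).
\]
Smaller graphs can be solved by enumeration. This would imply $\mathrm P=\mathrm{NP}$.
\end{proof}

\subsection{A common loss limit}

\begin{proof}[Proof of Corollary~\ref{cor:common}]
We modify the two instances of Appendix~\ref{app:main}.

\medskip\noindent\emph{Verification.}
Give $s_0$ a second action, outside its menu, with the same row and reward one. No transition enters $s_0$, so its loss rises by exactly one and all other losses remain at most one. The common limit $1+\gamma^3(k-1)/N^2$ is exceeded if and only if $\alpha(G)\ge k$.

\medskip\noindent\emph{Optimization.}
Give each edge state a second action with the same row and reward $-(1-\gamma/2)$. Set every limit to one. The optimal value is still zero, and the limits at $v_i$ and $z$ always hold. If the menu at $e$ omits the new action, its loss is at most $\gamma<1$. If the menu contains it, the loss is $1-\gamma/2+\gamma|e\cap I|/2$, which is at most one exactly when $|e\cap I|\le1$.

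Let $m(I)$ count the edges with both endpoints in $I$. The largest safe policy with a given set $I$ then has size $n+|E|+|I|-m(I)$. Deleting from $I$ one endpoint of each of these $m(I)$ edges leaves an independent set, so $|I|-m(I)\le\alpha(G)$. A largest independent set gives equality. The maximum size is therefore $n+|E|+\alpha(G)$.

\medskip\noindent\emph{Multiplicative tolerance.}
In the last instance, add $(1-\gamma)/\epsilon$ to every reward, including the reward at $z$. Every policy value rises by $1/\epsilon$. Losses are unchanged, and $V_M^\star(s)=1/\epsilon$ at every state. The requirement $W_M^\Pi(s)\ge(1-\epsilon)V_M^\star(s)$ now says that the loss at $s$ is at most one. The feasible policies, and hence their maximum size, are the same as before.
\end{proof}

\end{document}
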